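\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Gradient Descent for the Kalman Gain\\ Can Blow Up under Arbitrarily Slow Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient flow on the steady-state innovations loss recovers the Kalman gain of a fixed observable system with invertible state matrix $A$. We show that it can fail when the system drifts, however slowly, even though these assumptions hold throughout. For two sensors and $\|A\|_2\le1$, the gain can escape to infinity in finite time on arrival at a system if and only if the observability indices of that system differ by at least two. The escape occurs under an analytic drift of the sensor matrix alone, from an open set of large stabilizing gains that depends on the drift speed. In a two-state periodic example, large diagonal gains grow doubly exponentially. In every dimension, a drift with constant indices never causes blow-up.
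\end{abstract}

\section{Introduction}

One reason to compute a Kalman gain by gradient descent is that the iteration can be left running while the system changes. Belabbas and Olshevsky \cite{BO} give this as their first motivation. They prove that, for a fixed system with $(A,CA)$ observable, gradient flow on the mean-square innovation converges from every stabilizing gain. Their main tool is coercivity: the loss tends to infinity as the gain grows or approaches instability. It is natural to expect that this barrier also protects the flow when the system moves slowly through a compact set on which the same hypothesis holds.

We test this expectation in a setting favorable to the algorithm. The flow runs in continuous time, and at each instant it receives the exact gradient of the steady-state loss of the current system.

The analyses of the filtering problem that we know of keep the system fixed during the optimization. Besides \cite{BO}, they include convergence theorems for the one-step predictor \cite{TTM} and for a finite-horizon loss \cite{LN}, and a unimodality theorem for the prediction error \cite{SD}.

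More is known about robustness for the linear quadratic regulator, where the gradient analysis of \cite{Fazel} is the usual starting point. Cui, Jiang and Sontag \cite{CJS} show that the continuous-time policy gradient flow tolerates small additive gradient errors from every stabilizing gain. Time-varying plants are treated in \cite{Bartos} by certainty equivalence. The closest negative result is due to Liu \cite{Liu}: for a fixed plant with singular initial covariance, the flow can reach the stability boundary in finite time. There the cost is not coercive, and both gain and cost stay bounded. In our examples the loss is coercive and has a single stationary point at every instant.

We show that the global theorem of \cite{BO} does not extend to drifting systems, at any speed. Even existence of the flow fails: the gain and the loss can become infinite in finite time while the filter's eigenvalues converge inside the unit disk. The obstruction is a jump in the observability indices, which the hypothesis of \cite{BO} does not detect. Constant indices exclude blow-up in all dimensions, and for two sensors and $\|A\|_2\le1$ we determine exactly the systems at which blow-up can occur. We also give an example in which two sensors fade out in turn and each fade raises a large diagonal gain to the power $3/2$, up to a constant factor. For slow drift, the initial gains in these results are large and depend on the speed. We prove that this dependence cannot be removed.

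\section{Problem Statement}

A \emph{system} $\theta=(A,C,Q,R)$ describes the equations
\[ x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\R^n,\ y_k\in\R^p, \]
with independent zero-mean white noises of covariances $Q$ and $R$. The filter with gain $L\in\R^{n\times p}$ is
\[ \delta_{k+1}=y_{k+1}-CA\hat x_k,\qquad \hat x_{k+1}=A\hat x_k+L\delta_{k+1}. \]
Put $H=CA$, $F=A-LH$ and $\Gamma=(I,\,-L)$, and let $\Xi$ be the covariance of $(w_k,\,Cw_k+v_{k+1})$. The gain is \emph{stabilizing} if the spectral radius $\rho(F)$ is less than one. The steady-state error covariance then solves $P=FPF^\T+\Gamma\Xi\Gamma^\T$, and the steady-state mean square of $\delta_k$ is the \emph{innovations loss}
\begin{equation}\label{eq:J}
J(L,\theta)=\Tr(CQC^\T+R)+\sum_{k\ge0}\Tr(T_k\Xi T_k^\T),\qquad T_k=HF^k\Gamma .
\end{equation}

Call $\theta$ \emph{admissible} if $Q,R\succ0$ and $(A,H)$ is observable. The second condition means that $A$ is invertible and $(A,C)$ is observable. The first implies $\Xi\succ0$. We use two facts about admissible systems from \cite{BO}. First, with $P^-=APA^\T+Q$,
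\begin{equation}\label{eq:grad}
\nabla J=-2W_oK,\qquad W_o=\sum_{k\ge0}(HF^k)^\T HF^k,\qquad K=(I-LC)P^-C^\T-LR .
\end{equation}
Second, the only stationary point is the Kalman gain $L_{KF}$. We write $J^*(\theta)$ for its loss. Gradients are taken in $L$, and $\|\cdot\|$ is the Frobenius norm.

A \emph{drift} is a continuous, piecewise $C^1$ path $\theta(\tau)$ of admissible systems. Running it at speed $\varepsilon>0$ gives the flow $dL/dt=-\nabla J(L,\theta(\varepsilon t))$. We use $\tau=\varepsilon t$ as time, write a dot for $d/d\tau$, and study
\begin{equation}\label{eq:flow}
\dot L=-\eta\,\nabla J(L,\theta(\tau)),\qquad \eta=1/\varepsilon .
\end{equation}
A solution \emph{blows up} at $\tau_1$ if the drift is defined at $\tau_1$ and the solution exists up to $\tau_1$ but cannot be continued to it through stabilizing gains.

Let $\cO_k$ be the matrix with block rows $H,HA,\dots,HA^{k-1}$, and set $\cO_0=0$. The \emph{observability indices} $\nu_1\ge\dots\ge\nu_p\ge0$ are defined by
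\[ \rank\cO_k=\sum_{i=1}^p\min(\nu_i,k)\quad\text{for all }k. \]
They sum to $n$. They differ by at most one exactly when every $\cO_k$ has the largest possible rank, $\min(kp,n)$. The dual form of Brunovsk\'y's theorem \cite{Bru} provides vectors $f_i$, one for each nonzero index, such that
\begin{equation}\label{eq:chain}
\{A^jf_i: 0\le j<\nu_i\}\text{ is a basis of }\R^n,\qquad \{A^jf_i: 0\le j<\nu_i-1\}\text{ is a basis of }\ker H .
\end{equation}
(The theorem makes some $A+GH$ a direct sum of shifts whose last coordinates are read by $H$, and $A+GH$ agrees with $A$ on $\ker H$.)

We consider three questions.
\begin{enumerate}
\item Which drifts leave the flow well defined from every stabilizing gain?
\item At which systems can it blow up, and does slowing the drift prevent this?
\item If it does not blow up, must it stay bounded under a slow periodic drift?
\end{enumerate}

\section{Drifts That Cause No Blow-Up}

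We begin with the positive statements, which delimit where a counterexample can lie.

\begin{theorem}\label{thm:safe}
Let $\Theta$ be a compact set of admissible systems, and consider drifts in $\Theta$ with $\|\dot\theta\|\le1$.
\begin{enumerate}
\item If all systems in $\Theta$ have the same indices, then for every $\varepsilon>0$ no solution blows up, and $J+\|L\|^2$ grows at most exponentially.
\item If $\min(n,p)=1$, there are $\varepsilon_0,M>0$ such that, for $\varepsilon\le\varepsilon_0$ and drifts defined for all large $\tau$, every solution satisfies $\limsup_{\tau\to\infty}(J-J^*)\le M\varepsilon$.
\item Whatever the indices, for every $\alpha>\max_\Theta J^*$ there is $\varepsilon_\alpha>0$ such that, for $\varepsilon\le\varepsilon_\alpha$, a solution with initial loss at most $\alpha$ does not blow up and keeps $J\le\alpha$.
\end{enumerate}
\end{theorem}

The bound on $\dot\theta$ only fixes the unit in which $\varepsilon$ is measured. Part 1 covers all drifts of $Q$ and $R$ alone, and all drifts with one state or one sensor. Its hypothesis keeps the family inside a single output-injection equivalence class. The analogous hypothesis for feedback is familiar in adaptive control \cite{PP}.

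\subsection{Proof of Theorem \ref{thm:safe}}

In this section $M$ denotes positive constants that depend only on $\Theta$. We first need a uniform version of the coercivity lemma of \cite{BO}.

\begin{lemma}\label{lem:compact}
The set of pairs $(L,\theta)$ with $\theta\in\Theta$, $L$ stabilizing and $J\le\alpha$ is compact.
\end{lemma}

\begin{proof}
By \eqref{eq:J}, $\Tr W_o+\sum_k\|HF^kL\|^2\le M\alpha$. The power series $I-H(zI-F)^{-1}L$ in $z^{-1}$ has inverse $I+H(zI-A)^{-1}L$. Hence the entries of $HA^kL$ are polynomials in those of $HL,\dots,HF^kL$. So $\cO_nL$ is bounded, and therefore $L$ is bounded.

If $Fv=\lambda v$ with $|v|=1$, then $|Hv|^2=(1-|\lambda|^2)v^*W_ov\le M\alpha(1-|\lambda|^2)$. A sequence with $|\lambda|\to1$ would give in the limit a unit vector with $Hv=0$ and $Av=\lambda v$, which observability forbids. Thus $\rho(F)$ stays away from one, and the set is closed.
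\end{proof}

The next lemma says that a drift with constant indices can be compensated by moving the gain at a speed proportional to its size.

\begin{lemma}\label{lem:drift}
If all systems in $\Theta$ have the same indices, then for every stabilizing $L$,
\[ |\partial_\tau J|\le M\bigl(J+(1+\|L\|)\|\nabla J\|\bigr). \]
\end{lemma}

\begin{proof}
Fix a system in $\Theta$ and vectors $f_i$ as in \eqref{eq:chain}. For nearby systems of $\Theta$, replace $f_i$ by its orthogonal projection onto $\ker\cO_{\nu_i-1}$. Since ranks are constant, \eqref{eq:chain} still holds and the new vectors have bounded derivatives along the drift. Finitely many such neighborhoods cover $\Theta$, so the bounds below are uniform.

Let $S$ be the matrix of the basis in \eqref{eq:chain} and put $Z=\dot SS^{-1}$. For a basis vector $v\in\ker H$, the vector $Av$ is also in the basis. So $\dot v=Zv$ and $(Av)^{\cdot}=ZAv$. Together with $Hv=0$, this shows that $\dot A+AZ-ZA$ and $\dot H+HZ$ vanish on $\ker H$. As $H$ has constant rank, there are bounded matrices $G,V$ with
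\[ \dot A=ZA-AZ+GH,\qquad \dot H=VH-HZ . \]
Let $\partial$ denote differentiation when $\theta$ moves with velocity $\dot\theta$ and $L$ with velocity $D=ZL+G-LV$. Then
\[ \partial F=ZF-FZ,\qquad \partial\Gamma=Z\Gamma-\Gamma N,\qquad N=\begin{pmatrix}Z&G\\0&V\end{pmatrix}, \]
and hence $\partial T_k=VT_k-T_kN$. Since $\Xi$ is uniformly positive definite and $\dot\Xi$ is bounded, \eqref{eq:J} gives $|\partial J|\le MJ$. Finally, $\partial_\tau J=\partial J-\langle\nabla J,D\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:safe}]
Along a solution, $\dot J=-\eta\|\nabla J\|^2+\partial_\tau J$, and $J\ge\Tr R\ge1/M$. Lemma \ref{lem:drift} and Young's inequality give
\[ \frac{d}{d\tau}\bigl(J+\|L\|^2\bigr)\le M_\varepsilon\bigl(J+\|L\|^2\bigr) \]
for a constant $M_\varepsilon$. Part 1 follows from Lemma \ref{lem:compact}.

For part 2, we claim that $W_o\succeq I/M$ for all stabilizing gains. If $n=1$, then $W_o\ge\|H\|^2$. If $p=1$, the coefficients of $\det(zI-F)$ are an invertible affine function of $L$, so the stabilizing gains are uniformly bounded. The first $n$ terms of $W_o$ have a positive definite sum for every $L$, and the claim follows by compactness. In particular, $\|L\|^2\le MJ$.

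We now use the gradient dominance argument of \cite{Fazel}. Fix $L$, and let
\[ \Pi(L')=(I-L'C)P^-(I-L'C)^\T+L'RL'^\T,\qquad \Sigma=CP^-C^\T+R. \]
Completing the square gives $\Pi(L)-\Pi(L')\preceq K\Sigma^{-1}K^\T$. With stars marking values at $L_{KF}$,
\[ P-P_*=F_*(P-P_*)F_*^\T+\Pi(L)-\Pi(L_{KF}). \]
Thus $J-J^*\le\Tr(W_o(L_{KF})K\Sigma^{-1}K^\T)\le M\|K\|^2\le M\|\nabla J\|^2$, by \eqref{eq:grad}. The function $J^*$ is smooth, so for $\eta\ge1$ Lemma \ref{lem:drift} yields
\[ \frac{d}{d\tau}(J-J^*)\le-\frac\eta2\|\nabla J\|^2+MJ\le-\Bigl(\frac\eta M-M\Bigr)(J-J^*)+M. \]
This proves part 2.

For part 3, the level set $J=\alpha$ is compact and contains no stationary point. On it, $\|\nabla J\|$ is bounded below and $|\partial_\tau J|$ is bounded above. So $\dot J<0$ there when $\eta$ is large.
\end{proof}

\section{Blow-Up of Gradient Descent}

Our main result is that, with two sensors and $\|A\|_2\le1$, every system at which the indices can jump is a place where the flow can blow up.

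\begin{theorem}[Blow-up at every speed]\label{thm:blow}
Let $(A,\bar C,Q,R)$ be admissible, with $p=2$, $\|A\|_2\le1$ and $\nu_1-\nu_2\ge2$. There is a real-analytic drift $(A,C(\tau),Q,R)$, defined near $\tau=0$ with $C(0)=\bar C$, with the following property. For every $\varepsilon>0$ and every $\tau_0<0$ close enough to zero (depending on $\varepsilon$), there is a nonempty open set of stabilizing gains $L(\tau_0)$ whose solutions exist on $[\tau_0,0)$ and satisfy
\[ |\tau|^6\|L(\tau)\|\to1,\qquad |\tau|^{12}J\to J_0,\qquad \rho(F)\to\rho_0\qquad\text{as }\tau\uparrow0, \]
where $J_0>0$ and $\rho_0<1$ are constants.
\end{theorem}

The drift is therefore as slow and as small as we like. The Kalman gain itself varies analytically through $\tau=0$. Since $\rho_0<1$, monitoring the filter's eigenvalues would not reveal the failure. By part 3 of Theorem \ref{thm:safe}, the initial loss has to grow as $\varepsilon\to0$.

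\begin{example}\label{ex:blow}
Let
\[ \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A=\tfrac12\Omega,\qquad Q=R=I,\qquad C(\tau)=e^{\tau\Omega}\begin{pmatrix}1&0\\0&\tau^6\end{pmatrix}e^{\tau\Omega}. \]
This is the drift constructed below for $\bar C=\diag(1,0)$, with $f_1=e_1$ and $B=\Omega$. Observability does not deteriorate, since $C^\T C+\Omega^\T C^\T C\Omega=(1+\tau^{12})I$. The indices are $(1,1)$ for $\tau\ne0$ and $(2,0)$ at $\tau=0$.
\end{example}

Informally, the first column of the gain is far too large, and the filter is stable only because the second column cancels its effect through a weak sensor. As that sensor fades, steepest descent maintains the cancellation by enlarging the second column. The two rotations pass part of this growth back to the first column, so the need for cancellation never ends.

\begin{corollary}\label{cor}
\begin{enumerate}
\item Let $\bar\theta$ be admissible with $p=2$ and $\|A\|_2\le1$. Some solution along some drift blows up on arrival at $\bar\theta$ if and only if $\nu_1-\nu_2\ge2$.
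\item Blow-up is possible with $n$ states and $p$ sensors if and only if $\min(n,p)\ge2$.
\item If the drift of Theorem \ref{thm:blow} is preceded by a suitable fast change of the whole system, the solution that blows up can be started at the exact Kalman gain.
\end{enumerate}
\end{corollary}

\subsection{The drift}

Write $\sigma=-\tau$, $m=\nu_1-1$ and $r=\nu_2+1$. Then $n=m+r$, and the assumption on the indices says that
\begin{equation}\label{eq:gap} r\le m. \end{equation}
Take a basis \eqref{eq:chain} for $\bar H=\bar CA$. Orthogonal changes of coordinates preserve the loss and its gradient flow, so we may assume that $\bar HA^mf_1$ is a nonzero multiple of $e_1$.

Let $B$ be a polynomial in $A$, to be chosen shortly. List the basis starting with $f_1,Af_1,\dots,A^mf_1$, multiply it by $e^{\sigma B}$, and apply Gram--Schmidt. The result is an analytic orthogonal matrix $U(\sigma)=(U_1,U_2,U_3)$, with blocks of $m$, $1$ and $r-1$ columns. (The third block is absent if $r=1$.) Since $B$ commutes with $A$,
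\[ U^\T AU=\begin{pmatrix}A_{11}&A_{12}&A_{13}\\A_{21}&A_{22}&A_{23}\\0&A_{32}&A_{33}\end{pmatrix},\qquad
\bar He^{-\sigma B}U=\begin{pmatrix}0&\gamma&h_1\\0&0&h_2\end{pmatrix}. \]
All blocks are analytic in $\sigma$, the scalar $\gamma$ is nonzero, and $\binom{A_{11}}{A_{21}}$ is upper Hessenberg with nonzero subdiagonal. Define $C(\tau)=H(\tau)A^{-1}$ by
\[ H(\tau)=e^{\tau\Omega}H_sU^\T,\qquad H_s=\begin{pmatrix}0&\gamma&h_1\\sA_{21}&0&h_2\end{pmatrix},\qquad s=\sigma^6 . \]
Then $C(0)=\bar C$, and the system is admissible for small $|\tau|$.

In the moving frames the gain is $\Lambda=U^\T Le^{\tau\Omega}$, and \eqref{eq:flow} becomes
\begin{equation}\label{eq:moving}
\dot\Lambda=-\eta\nabla_\Lambda J+\Omega_U\Lambda+\Lambda\Omega,\qquad \Omega_U=U^\T\frac{dU}{d\sigma}.
\end{equation}
Let $\beta\in\R^m$ be the $(1,2)$ block of $\Omega_U(0)$. The columns of $U_1(\sigma)$ span the range of $e^{\sigma B}U_1(0)$, so skew-symmetry gives $\beta^\T=-U_2^\T BU_1$, evaluated at $\sigma=0$. The number $U_2^\T A^{i+j}f_1$ is zero for $i+j<m$ and nonzero for $i+j=m$. Hence $\beta$ takes every value as $B$ ranges over the span of $A,\dots,A^m$. We choose $B$ so that $\beta$ is a nonzero multiple of $e_1$.

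The following lemma describes the loss near the escaping gains. We prove it in Section \ref{sec:rescale}.

\begin{lemma}[The Rescaling Lemma]\label{lem:rescale}
There are analytic functions $J_0(\sigma)>0$ and $a(\sigma)=(a_1,a_2)\in\R\times\R^{r-1}$ with the following property. Introduce coordinates $X,Z\in\R^m$ and $\phi=(d,q)\in\R^r\times\R^r$ by
\begin{equation}\label{eq:coords}
\Lambda=\begin{pmatrix}\sigma^{-4}X&\sigma^{-5}Z\\ a_1+\sigma^2d_1&\sigma^{-6}+q_1\\ A_{32}/\gamma+\sigma^6a_2+\sigma^8d_2&\sigma^6q_2\end{pmatrix}.
\end{equation}
For $(X,Z,\phi)$ in any fixed closed ball and all sufficiently small $\sigma>0$:
\begin{enumerate}
\item The characteristic polynomial of $F$ is within $O(\sigma)$ of a fixed polynomial with all roots in the open unit disk.
\item $J=\sigma^{-12}J_0(\sigma)+\sigma^{-8}\Phi(X,Z,\phi,\sigma)$, where $\Phi$ extends analytically across $\sigma=0$.
\item $\Phi(X,Z,\phi,0)-\Phi(X,Z,0,0)$ is a quadratic form $\cQ_X(\phi)$, which is positive definite when $X$ is a nonzero multiple of $e_1$.
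\end{enumerate}
\end{lemma}

\subsection{Proofs of Theorem \ref{thm:blow} and Corollary \ref{cor}}

We construct a trapping region in the coordinates \eqref{eq:coords}. Rescaling followed by trapping is a standard device, and is also used in \cite{Liu} near the stability boundary.

\begin{proof}[Proof of Theorem \ref{thm:blow}]
Choose $\varrho,\mu>0$ such that $\cQ_X(\phi)\ge2\mu|\phi|^2$ whenever $|X-\beta/20|\le\varrho$. Put $E=\Phi(X,Z,\phi,\sigma)-\Phi(X,Z,0,\sigma)$, and consider the region
\begin{equation}\label{eq:region}
|X-\beta/20|\le\varrho,\qquad |Z-\beta/5|\le\varrho,\qquad |\phi|\le1,\qquad E\le\mu .
\end{equation}
It contains a neighborhood of $(\beta/20,\beta/5,0)$. We show that solutions cannot leave it when $\sigma$ is small. The implied constants below are uniform on the region and may depend on $\eta$.

The columns of $\Lambda\Omega$ are the second column of $\Lambda$ and minus the first. So the top block row of \eqref{eq:moving} reads
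\begin{align*}
\tfrac{d}{d\tau}(\sigma^{-4}X)&=-\eta\sigma^{-4}\nabla_X\Phi+O(\sigma^{-4})+\sigma^{-5}Z,\\
\tfrac{d}{d\tau}(\sigma^{-5}Z)&=-\eta\sigma^{-3}\nabla_Z\Phi+\sigma^{-6}\beta+O(\sigma^{-5})-\sigma^{-4}X .
\end{align*}
Since $\dot\sigma=-1$, this is
\begin{equation}\label{eq:slow}
\sigma\dot X=(Z-\beta/5)-4(X-\beta/20)+O(\sigma),\qquad \sigma\dot Z=-5(Z-\beta/5)+O(\sigma).
\end{equation}
For small $\sigma$, the motion is therefore strictly inward on the first two faces of \eqref{eq:region}. The third face is empty, because $E=\cQ_X(\phi)+O(\sigma)>\mu$ when $|\phi|=1$.

It remains to treat the face $E=\mu$. Each of the other $2r$ entries of $\Lambda$ has the form $\Lambda_i^0(\sigma)+\ell_i\phi_i$, where $\ell_i\in\{1,\sigma^2,\sigma^6,\sigma^8\}$ and $\dot\Lambda_i^0=O(\sigma^{-7})$. Put $g_i=\ell_i^{-1}\partial\Phi/\partial\phi_i$. As $\Lambda=O(\sigma^{-6})$, equation \eqref{eq:moving} gives
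\[ \ell_i\dot\phi_i=-\eta\sigma^{-8}g_i+O(\sigma^{-7}). \]
By \eqref{eq:slow}, $\dot X$ and $\dot Z$ are $O(\sigma^{-1})$. Consequently
\begin{equation}\label{eq:Edot}
\dot E=-\eta\sigma^{-8}|g|^2+O(\sigma^{-7})|g|+O(\sigma^{-1}).
\end{equation}
When $E=\mu$, we have $\langle\phi,\nabla_\phi\Phi\rangle=2\cQ_X(\phi)+O(\sigma)=2\mu+O(\sigma)$. Hence $|g|\ge|\nabla_\phi\Phi|\ge\mu$ for small $\sigma$, and \eqref{eq:Edot} is negative.

Thus a solution that starts in the interior of \eqref{eq:region}, at a small enough $\sigma$, remains there. It is stabilizing by part 1 of Lemma \ref{lem:rescale}, so it exists until $\tau=0$. The three limits follow from \eqref{eq:coords} and parts 1 and 2 of the lemma, with $J_0=J_0(0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\nu_1-\nu_2\le1$, every $\cO_k$ has maximal rank, so the indices are constant near $\bar\theta$. Theorem \ref{thm:safe} then applies to the last stretch of any drift ending there. With Theorem \ref{thm:blow}, this proves part 1.

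For part 2, the indices are constant when $\min(n,p)=1$. If $n\ge2$ and $p=2$, let $A$ be a cyclic permutation matrix and let $\bar C$ have rows $e_1^\T$ and $0$. The indices are $(n,0)$, so Theorem \ref{thm:blow} applies. If $p>2$, append sensors that output only independent noise. The loss is even in the new columns of $L$, so these columns stay zero if they start at zero, and the other two evolve as before.

For part 3, choose $L_0$ in the open set of Theorem \ref{thm:blow} so that $\rank L_0=2$ and $(A,L_0^\T)$ is observable. Both properties are generic. Put $C_0=\frac12(L_0^\T L_0)^{-1}L_0^\T$, and take $A_0$ very close to $A$ with simple eigenvalues. The matrices $C$ for which $(A_0,C)$ is unobservable form finitely many subspaces of codimension at least two. So a polygonal path avoiding them joins $C_0$ to $C(\tau_0)$. For small $\lambda>0$, the gain $L_0$ stabilizes $(\lambda A_0,C)$ along this path.

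Let $\Pi_0$ be the orthogonal projector onto $\ker C_0$, and set
\[ P^-=2L_0L_0^\T+\Pi_0,\qquad R_0=\tfrac12I,\qquad Q_0=P^--\lambda^2A_0(P^--L_0L_0^\T)A_0^\T . \]
For small $\lambda$ we have $Q_0\succ0$. Since $P^-C_0^\T=L_0$ and $C_0P^-C_0^\T+R_0=I$, the matrix $P^-$ solves the Riccati equation of $(\lambda A_0,C_0,Q_0,R_0)$, and $L_0$ is its Kalman gain.

Starting from this system, move $C$ along the path, raise $\lambda$ to one, move $A_0$ to $A$, and interpolate the covariances. The system stays admissible and $L_0$ stays stabilizing, so $\nabla J$ is uniformly bounded near $L_0$. If this route is traversed fast enough, the solution from $L_0$ is still in the open set at its end.
\end{proof}

\section{The Rescaling Lemma}\label{sec:rescale}

The idea is to rescale the state so that the fading sensor has unit strength. The limit is another filtering problem, in which one subsystem receives no noise.

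\begin{proof}[Proof of Lemma \ref{lem:rescale}]
\textbf{Step 1: rescaling.} Work in the moving frames, and treat $s$ and $\sigma$ as independent for now. The covariance $\Xi$ is analytic in $(\sigma,s)$ and positive definite. Write $\Lambda=\Lambda_0+D^{-1}\tilde L$, where
\[ D=\diag(sI_m,\,1,\,s^{-1}I_{r-1}),\qquad \Lambda_0=\begin{pmatrix}0&0\\0&1/s\\A_{32}/\gamma&0\end{pmatrix}. \]
Direct multiplication gives $DFD^{-1}=\tilde F:=\tilde A-\tilde L\tilde H$, with $A_{33}'=A_{33}-A_{32}h_1/\gamma$ and
\[ \tilde A=\begin{pmatrix}A_{11}&sA_{12}&s^2A_{13}\\0&A_{22}&sA_{23}-h_2\\0&0&A_{33}'\end{pmatrix},\qquad
\tilde H=H_sD^{-1}=\begin{pmatrix}0&\gamma&sh_1\\A_{21}&0&sh_2\end{pmatrix}. \]
The matrix $\tilde\Gamma=sD\Gamma=(sD,\,-sD\Lambda_0-s\tilde L)$ is also polynomial in $s$, and $sT_k=\tilde H\tilde F^k\tilde\Gamma$. By \eqref{eq:J}, the function $\Psi(\tilde L,\sigma,s)=s^2J$ is analytic wherever $\tilde F$ is stable, including at $s=0$.

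At $s=0$, in blocks of sizes $m$ and $r$,
\[ \tilde A=\begin{pmatrix}A_{11}&0\\0&\hat A\end{pmatrix},\qquad \tilde H=\begin{pmatrix}0&\hat h\\A_{21}&0\end{pmatrix},\qquad \tilde\Gamma\Xi\tilde\Gamma^\T=\begin{pmatrix}0&0\\0&\hat Q\end{pmatrix}, \]
where $\hat A=\left(\begin{smallmatrix}A_{22}&-h_2\\0&A_{33}'\end{smallmatrix}\right)$ and $\hat h=(\gamma,0)$. The last $r$ rows of $\tilde\Gamma$ are
\[ \begin{pmatrix}0&0&0&0&-1\\0&0&I&-A_{32}/\gamma&0\end{pmatrix}. \]
They are linearly independent, so $\hat Q\succ0$.

\smallskip
\textbf{Step 2: the two subsystems.} Take $\sigma=0$. The Hessenberg structure shows that
\begin{equation}\label{eq:hess}
A_{21}(zI-A_{11})^{-1}e_1=\frac{c}{\det(zI-A_{11})},\qquad c\neq0,
\end{equation}
so $(A_{11},A_{21})$ is observable. If $A_{11}v=\lambda v$ with $|v|=1$, then $A_{21}v\ne0$, and
\[ |\lambda|^2+|A_{21}v|^2=|AU_1v|^2\le1. \]
Hence $A_{11}$ is stable. This is the only use of $\|A\|_2\le1$.

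The pair $(\hat A,\hat h)$ is observable as well. Otherwise there is $v_3\ne0$ with $h_2v_3=0$ and $A_{33}'v_3=\lambda v_3$. The vector $v=U_3v_3-U_2h_1v_3/\gamma$ then lies in $\ker\bar H$ and outside the span of the $A^jf_1$, while $(A-\lambda I)v$ lies inside that span. Expand $v$ in the basis \eqref{eq:chain}, and let $j$ be the largest index for which $A^jf_2$ occurs. Then $j<\nu_2-1$, so $A^{j+1}f_2$ occurs in $(A-\lambda I)v$. This is a contradiction.

It follows that the second subsystem has a Kalman gain without measurement noise. That is, there are $a$ and $\hat P\succ0$ such that $\hat F=\hat A-a\hat h$ is stable and
\begin{equation}\label{eq:ric}
\hat P=\hat F\hat P\hat F^\T+\hat Q,\qquad \hat F\hat P\hat h^\T=0 .
\end{equation}
To see this, define $\hat P$ by the first equation and minimize its trace over stabilizing $a$. These form a bounded nonempty open set, and the trace is infinite at its boundary. The second equation is the condition for stationarity. Eliminating $a$ makes $\hat P$ a fixed point of the Riccati map, whose derivative there is $S\mapsto\hat FS\hat F^\T$. By the implicit function theorem, $\hat P$ and $a$ extend analytically to small $\sigma$, still satisfying \eqref{eq:ric}. Put $J_0(\sigma)=\hat h\hat P\hat h^\T>0$.

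\smallskip
\textbf{Step 3: the loss.} The coordinates \eqref{eq:coords} correspond to $s=\sigma^6$ and
\[ \tilde L=\begin{pmatrix}\sigma^2X&\sigma Z\\a+\sigma^2d&q\end{pmatrix}. \]
For this $\tilde L$ and $0\le s\le\sigma^6$, uniformly on the ball,
\[ \tilde F=F_0+O(\sigma),\qquad F_0=\begin{pmatrix}A_{11}&0\\-qA_{21}&\hat F\end{pmatrix}\bigg|_{\sigma=0}. \]
The matrix $F_0$ is stable and its characteristic polynomial does not depend on $q$. This proves part 1.

Now set $s=0$, keeping this $\tilde L$. Let $\Delta=\binom Xd$ and $P_0=\diag(0,\hat P)$. The last $r$ columns of $\tilde F$ are $\binom0{\hat F}-\sigma^2\Delta\hat h$. By \eqref{eq:ric},
\[ \tilde FP_0\tilde F^\T+\diag(0,\hat Q)=P_0+\sigma^4J_0\Delta\Delta^\T . \]
So the solution of $\tilde P=\tilde F\tilde P\tilde F^\T+\diag(0,\hat Q)$ is $P_0+\sigma^4J_0\sum_k\tilde F^k\Delta(\tilde F^k\Delta)^\T$, and
\[ \Psi(\tilde L,\sigma,0)=\Tr(\tilde H\tilde P\tilde H^\T)=J_0+\sigma^4J_0\sum_{k\ge0}|\tilde H\tilde F^k\Delta|^2 . \]
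Restoring $s=\sigma^6$ adds $\sigma^6$ times an analytic function. Dividing by $s^2$ proves part 2, with
\[ \Phi(X,Z,\phi,0)=J_0(0)\sum_{k\ge0}|\tilde HF_0^k\Delta|^2. \]

\smallskip
\textbf{Step 4: definiteness.} Put $\psi(z)=A_{21}(zI-A_{11})^{-1}X$. Parseval's identity gives
\[ \Phi(X,Z,\phi,0)=J_0(0)\Bigl(\|\psi\|_{\mathcal H_2}^2+\bigl\|\hat h(zI-\hat F)^{-1}(d-q\psi)\bigr\|_{\mathcal H_2}^2\Bigr). \]
The second term is the quadratic form $\cQ_X(d,q)$. Suppose that it vanishes and that $X$ is a nonzero multiple of $e_1$. By \eqref{eq:hess}, for some $c'\ne0$,
\[ \det(zI-A_{11})\;\hat h\adj(zI-\hat F)d=c'\,\hat h\adj(zI-\hat F)q . \]
The left side is zero or has degree at least $m$. The right side has degree less than $r$. By \eqref{eq:gap}, both are zero. Since $(\hat F,\hat h)$ is observable, $d=q=0$, which proves part 3.
\end{proof}

\section{Divergence under Periodic Drift}

The drift of Theorem \ref{thm:blow} approaches its singular point to sixth order. The next result shows that simple zeros of $\det C$ already suffice to make the flow diverge.

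\begin{theorem}\label{thm:periodic}
Let $A=\frac12\Omega$, $Q=R=I$ and $C(\tau)=\diag(\cos\tau,\sin\tau)$. For every $\varepsilon>0$ there is $b_0$ such that the following holds. If $L(-\pi/4)$ is diagonal and stabilizing with $|L_{11}|\ge b_0$, then the solution exists for all $\tau\ge-\pi/4$, the loss tends to infinity, and
\[ \log\log\|L(\tau)\|=\frac{2\log(3/2)}{\pi}\,\tau+O(1). \]
\end{theorem}

Such gains exist, since any diagonal gain with $L_{22}=-\sqrt2$ is stabilizing at $\tau=-\pi/4$. The system is admissible at all times, with $C^\T C+\Omega^\T C^\T C\Omega=I$. For comparison, the constant gain $L=0$ has loss $10/3$ throughout.

\begin{proof}
The loss is invariant under conjugating $L$ by $\diag(1,-1)$, so diagonal gains remain diagonal. Write $C=\diag(c_1,c_2)$, $L=\diag(l_1,l_2)$ and
\[ u_i=1-c_il_i,\qquad \mu=u_1u_2/4,\qquad g=1/(1-\mu^2). \]
The gain is stabilizing exactly when $|\mu|<1$. Then $P$ is diagonal, with $P_{ii}=\frac14u_i^2P_{jj}+u_i^2+l_i^2$ for $j=3-i$. Solving these equations gives
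\[ J=3+gN,\qquad N=\mu^2+\sum_{i=1}^2\Bigl(\tfrac14c_{3-i}^2(u_i^2+l_i^2)+(\tfrac14u_i-\mu)^2\Bigr). \]
The function $N$ never vanishes, and $l_i^2=(1-u_i)^2+c_{3-i}^2l_i^2$. It follows that $N$ is comparable to $1+l_1^2+l_2^2$.

Below, $M$ and the implied constants depend only on $\varepsilon$. Treating $\mu$ as an independent variable in $gN$, put $\lambda=\partial(gN)/\partial\mu=2\mu g^2N+O(g\sqrt N)$. The flow is
\[ \dot l_i=\tfrac14\eta\lambda c_iu_{3-i}+O\bigl(g(1+|l_i|)\bigr). \]
Let $Y=\mu^2g^2N$. Since $g=1+\mu^2g\le1+\sqrt{Y/N}$, we have
\begin{equation}\label{eq:Y}
\lambda\mu=2Y+O(\sqrt Y),\qquad |\lambda|\le M(Y+N),\qquad g(1+l_i^2)\le1+l_i^2+M\sqrt{Y(1+l_i^2)} .
\end{equation}
We follow the solution on $[-\pi/4,\pi/4]$, where $c_1\ge1/\sqrt2$, starting from $|l_1|=b$ with $b$ large. Initially $|l_2|\le M$, because $|\mu|<1$. Where $c_i\ne0$, put $d_i=l_i-1/c_i=-u_i/c_i$.

\smallskip
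\textbf{Step 1: the first gain.} We have $d_1\dot d_1=-\eta\lambda\mu+O(g(1+l_1^2))$. By \eqref{eq:Y} and Young's inequality,
\begin{equation}\label{eq:d1}
-M(Y+1+d_1^2)\le\frac{d}{d\tau}d_1^2\le-\eta Y+M(1+d_1^2).
\end{equation}
Hence $|l_1|\le Mb$ and $\int Y\,d\tau\le Mb^2$ for as long as the solution exists in this interval.

\smallskip
\textbf{Step 2: an upper bound for the second gain.} Using $c_2l_2=1-u_2$, we obtain
\[ \frac{d}{d\tau}l_2^2=\tfrac12\eta\lambda u_1+O(Y+1+l_2^2). \]
Since $\lambda u_1=4\lambda\mu/u_2$, this gives
\begin{equation}\label{eq:l2}
\Bigl|\frac{d}{d\tau}l_2^2\Bigr|\le M(Y+1+l_2^2)\qquad\text{when }|u_2|\ge\tfrac12 .
\end{equation}
When $|u_2|<\frac12$ and $|l_2|\ge b$, the derivative is at most $Mb(Y+l_2^2)$, by \eqref{eq:Y}. This case requires $|c_2|\le3/(2b)$, so it lasts for a total time of at most $M/b$. Gronwall's inequality for $\max(l_2^2,b^2)$ now gives $l_2^2\le Mb^3$.

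The gain is therefore bounded. With constants that may depend on $b$,
\[ \mu\dot\mu=-\eta\lambda\mu\,|\nabla_l\mu|^2+O(g),\qquad |\nabla_l\mu|\ge c_1|u_2|/4=c_1|\mu/u_1|. \]
As $|\mu|\to1$, the product $\lambda\mu$ grows like $g^2$, so $\mu\dot\mu<0$. Thus the solution exists on the whole interval.

\smallskip
\textbf{Step 3: amplification.} By the left inequality in \eqref{eq:d1}, there is $\kappa>0$, depending only on $\varepsilon$, such that $|u_1|\ge b/M$ as long as $\int_{-\pi/4}^\tau Y\le\kappa b^2$. During this time, and for $\tau<0$, we have $|u_2|\le M/b$ and $|d_2|\le M|\mu|/(b|c_2|)$. Hence
\[ d_2\dot d_2=-\eta\lambda\mu+O\Bigl(|d_2|\bigl(g(1+|l_2|)+c_2^{-2}\bigr)\Bigr)=-\eta\lambda\mu+O\Bigl(\frac{\sqrt Y}{b|c_2|}+\frac1{b|c_2|^3}\Bigr), \]
and so
\[ \frac{d}{d\tau}d_2^2\le-\eta Y+M+\frac{M}{b|c_2|^3}. \]
Integrating gives $\int_{-\pi/4}^\tau Y\le M+M/(bc_2^2)$.

Define $\tau_1<0$ by $\sin\tau_1=-1/\hat b$, where $\hat b=b^{3/2}/k$ and $k$ is a constant. Up to time $\tau_1$ the last bound is at most $M+Mb^2/k^2$. Fix $k$, depending only on $\varepsilon$, so that this is below $\kappa b^2/2$ for large $b$. By continuity, $|u_1|\ge b/M$ then holds up to $\tau_1$. At that time $|u_2|\le\frac12$, so $l_2(\tau_1)\le-\hat b/2$.

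\smallskip
\textbf{Step 4: persistence.} For $\tau\ge\tau_1$ we have $c_2\ge-1/\hat b$. So $u_2\ge\frac12$ whenever $-\hat b/2\le l_2\le0$, and \eqref{eq:l2} applies there. While $l_2<0$, Gronwall's inequality for $\min(l_2^2,\hat b^2/4)$ and Step 1 give
\[ l_2^2\ge\hat b^2/M-Mb^2. \]
For large $b$, it follows that $l_2\le-b^{3/2}/M$ on all of $[\tau_1,\pi/4]$.

\smallskip
We have shown that $b/M\le\|L\|\le Mb^{3/2}$ throughout the interval, and that $|l_2(\pi/4)|$ lies between $b^{3/2}/M$ and $Mb^{3/2}$. The formula for $J$ is unchanged by exchanging the indices or by changing the signs of both $c_i$ and $l_i$. So the argument repeats on each successive interval of length $\pi/2$, with the two gains exchanging roles. The size $b_j$ of the large gain at the start of the $j$th interval satisfies $|\log b_{j+1}-\frac32\log b_j|\le\log M$. If the initial size is large enough, $\log b_j$ is therefore comparable to $(3/2)^j$. This gives the stated growth, and $J\ge N\to\infty$.
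\end{proof}

\section{Conclusion}

We have shown three things about gradient flow on the innovations loss of a drifting system. First, it cannot blow up while the observability indices stay constant, and with one state or one sensor it tracks slow drift in a compact admissible set from every stabilizing gain. Second, with two sensors and $\|A\|_2\le1$, it can blow up at a system exactly when the indices differ by at least two, and it can then do so at every drift speed. Third, a slow periodic drift can make large diagonal gains grow doubly exponentially. A global tracking theorem for this flow therefore needs a hypothesis beyond uniform observability of $(A,CA)$, such as a speed limit that depends on the initial loss.

Our results concern the continuous-time flow with exact steady-state gradients, and the classification is restricted to $p=2$ and $\|A\|_2\le1$. In all dimensions, blow-up is impossible at a system with $\rank\cO_k=\min(kp,n)$ for every $k$. We do not know whether it is possible at every other admissible system when $p\ge3$ or $\|A\|_2>1$.

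\end{document}
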